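# How Weak Can Features Be? The Exact Threshold for Estimating the Label Noise Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are of low quality, a practical way to estimate the label noise transition matrix $T$ is to weight each feature by its mutual information with the noisy label and then count label agreements. We determine how much information this requires, and whether any method can use less. We study $K$ classes and $d$ conditionally independent categorical features. About $d^{1-\beta}$ of them are informative, and each of those shares $r\log d/N$ nats with the noisy label, where $N$ is the sample size. A linear-time estimator with no tuning parameters recovers $T$ as soon as $r>\rho(\beta)$, where $\rho(\beta)=(3\beta-1)/4$ for $1/3<\beta\le3/5$ and $\rho(\beta)=1-\sqrt{1-\beta^2}$ for $\beta\ge3/5$. Conversely, if $r<\min\{\rho(\beta),\beta/\lambda\}$, where $\lambda\ge1$ is an explicit ratio of total correlation to mutual information, then no test can tell the data from a dataset with perfectly clean labels. When the informative features share one distribution, this minimum is the exact threshold at every signal strength. For $\rho(\beta)<r<\beta/\lambda$, our estimator recovers $T$ although no classifier beats the majority guess.

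## 1 Introduction

Correcting a loss for label noise requires the matrix $T$ of label-flip probabilities (Patrini et al., 2017). The standard estimators of $T$ first find examples whose clean labels they can infer. These are either anchor points (Liu & Tao, 2016) or, in the high-order consensus method HOC (Zhu et al., 2021), nearest neighbors that share a clean label.

Zhu, Wang and Liu (2022) observed that both approaches deteriorate when useful features are mixed with useless ones. They decouple the features, weight each by its mutual information (MI) with the noisy label, and run HOC. Their theory concerns one step of this procedure: for two classes, noise preserves the ranking of features by population MI, exactly or approximately. It leaves the main questions open. How poor can the features be before $T$ is out of reach? Is noisy-label MI the right way to weight them? Must the weighting actually restore clusterability?

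We answer these questions for decoupled features that are rare and weak. The answers involve the curve

$$
\rho(\beta)=\begin{cases}(3\beta-1)/4,& 1/3<\beta\le 3/5,\\[2pt] 1-\sqrt{1-\beta^2},& 3/5\le\beta<1.\end{cases}\tag{1}
$$

Our results hold for any fixed number of classes and any fixed feature alphabet.

- **An estimator.** Screening by noisy-label MI, followed by a third-order consensus step, recovers $T$ whenever $r>\rho(\beta)$ (Theorem 4.2).
- **A matching impossibility result.** For $r<\min\{\rho(\beta),\beta/\lambda\}$, every noisy model is indistinguishable from a model with $T=\mathbf I$ (Theorem 4.3). MI screening is therefore optimal, including its leading constant, whenever $\lambda\le\beta/\rho(\beta)$.
- **The remaining range.** For identically distributed informative features, exhaustive search attains the other term $\beta/\lambda$ (Theorem 4.4). Below $\rho(\beta)$, sums of statistics that each use at most a small constant times $d^{1-\beta}$ features fail (Theorem 4.5).
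- **Clusterability need not be restored.** Prediction is impossible for $r<\beta/\lambda$ (Theorem 2.3), so $T$ can be estimable when neither anchor points nor same-label neighbors can be found.

### 1.1 Related Works

Conditionally independent features identify $T$ at the population level (Allman et al., 2009; Liu et al., 2023; Kanamori et al., 2026). Three independent views give spectral estimators (Anandkumar et al., 2012; Steinhardt & Liang, 2016), and our last step is an instance of that method. Recent guarantees for estimating $T$ use selective classification (de Juan et al., 2026) or a density ratio model (Zhang et al., 2026). El Firdoussi and Seddik (2024) estimate binary flip rates in a high-dimensional Gaussian model with known signal strength. Yi et al. (2016) study detection of a sparse mean difference from corrupted labels. To our knowledge, no sharp threshold was known for estimating $T$ from rare informative features.

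The rare/weak calibration comes from sparse detection (Ingster, 1997; Donoho & Jin, 2004). Related boundaries govern classification with clean labels (Jin, 2009; Ingster et al., 2009; Moryoussef & Kipnis, 2026) and clustering (Jin et al., 2017). Like several of those, (1) is a rescaling of the detection boundary. Our lower bound has a different task: it compares two models that both contain signal, often enough signal to be detected.

Kong and Valiant (2018) showed that unexplained variance can be estimated from too few samples to learn a predictor. Our treatment of the term $\beta/\lambda$ uses truncation and planting arguments from work on all-or-nothing transitions (Reeves et al., 2019; Mossel et al., 2023). Theorem 4.5 uses the low coordinate degree framework of Kunisky (2024).

## 2 Preliminaries

### 2.1 The Noise Transition Matrix

We observe $N$ independent copies $\widetilde D=\{(X_n,\widetilde Y_n)\}_{n\in[N]}$ of a feature vector and a noisy label. The clean label $Y\in[K]$ has a prior $p$ with positive entries, and
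$$\mathbb P(\widetilde Y=j\mid Y=i,X)=T_{ij}.$$
We assume that $T$ is invertible and that $T_{ii}>T_{ij}$ for $j\ne i$. The second condition fixes the names of the classes. Write
$$\tilde p_j=\mathbb P(\widetilde Y=j),\qquad B_{ji}=\mathbb P(Y=i\mid\widetilde Y=j).$$
The matrix $B$ is invertible. An estimator is *consistent* if $\mathsf{Error}(T,\hat T)=\sum_{i,j}|T_{ij}-\hat T_{ij}|/(2K)$ tends to zero in probability. All limits take $d\to\infty$ with $K,p,T$ fixed. Logarithms are natural.

### 2.2 A Model of Lower-Quality Features

Fix $\beta\in(1/3,1)$, an alphabet $[q]$ and a constant $c_0>0$. Put $\varepsilon=d^{-\beta}$ and $s=\varepsilon d$. An unknown *active set* $S\subseteq[d]$, shared by all examples, contains each feature independently with probability $\varepsilon$. Given $S$ and $Y=i$, the features are independent and

$$
\mathbb P(X_\mu=x\mid Y=i)=\pi_\mu(x)\Big(1+\mathbf 1\{\mu\in S\}\frac{\phi_\mu(i,x)}{\sqrt s}\Big).\tag{2}
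$$

The *profiles* $(\pi_\mu,\phi_\mu)$ are deterministic and satisfy
$$\pi_\mu\ge c_0,\qquad|\phi_\mu|\le1/c_0,\qquad\sum_x\pi_\mu(x)\phi_\mu(i,x)=0,\qquad\sum_ip_i\phi_\mu(i,x)=0.$$
The factor $1/\sqrt s$ keeps the total information in the features bounded. Let $\tilde\phi_\mu(j,x)=\sum_iB_{ji}\phi_\mu(i,x)$. Define the $q\times(K-1)$ matrix
$$D_\mu(x,j)=\pi_\mu(x)\big(\tilde\phi_\mu(j,x)-\tilde\phi_\mu(K,x)\big)/\sqrt s .$$
For active $\mu$, this is $\mathbb P(X_\mu=x\mid\widetilde Y=j)-\mathbb P(X_\mu=x\mid\widetilde Y=K)$. We make two assumptions.

- **Equal strength.** For some $\mathcal I=\mathcal I_d$, every feature has $I(X_\mu;\widetilde Y)=(1+o(1))\mathcal I$ when active, uniformly in $\mu$.
- **The features jointly distinguish all classes.** $\varepsilon\sum_{\mu\in[d]}D_\mu^\top D_\mu\succeq c_0\mathbf I$.

Together they give $\mathcal I\asymp1/s$. We calibrate the sample size by
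$$N\mathcal I=(r+o(1))\log d,\qquad r>0,$$
so that $N\asymp s\log d$. The model is *homogeneous* if all profiles equal one fixed pair $(\pi,\phi)$. This requires $q\ge K$.

**Definition 2.1 (Total correlation ratio).** For a set $J$ of features, all taken to be active, let $\mathrm{TC}(J)$ be the KL divergence from the law of $(X_J,\widetilde Y)$ to the product of its $|J|+1$ marginals. With $\bar s=\lfloor s+s^{2/3}\rfloor$, put
$$\tau=\max_{1\le|J|\le\bar s}\frac{\mathrm{TC}(J)}{|J|},\qquad\lambda=\lim\frac{\tau}{\mathcal I}.$$

Conditional independence gives
$$\mathrm{TC}(J)=\sum_{\mu\in J}I(X_\mu;Y)-I(X_J;Y\mid\widetilde Y).\tag{3}$$
Hence $\tau/\mathcal I$ is bounded, and we assume that its limit exists. Singletons show that $\lambda\ge1$.

**Definition 2.2 (Clean twin).** The *clean twin* of a model has prior $\tilde p$, transition matrix $\mathbf I$ and profiles $(\pi_\mu,\tilde\phi_\mu)$.

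The twin satisfies our assumptions with the same $\beta$ and $r$. Each pair $(X_\mu,\widetilde Y)$ has the same law in both models. We write $P$ and $Q$ for the laws of $\widetilde D$ under the model and its twin, averaged over $S$.

### 2.3 Prediction Fails on Lower-Quality Features

**Theorem 2.3.** *Let $r<\beta/\lambda$, and let $(X,Y)$ be a fresh example. Then*
$$\mathbb E\,\big\|\mathbb P(Y=\cdot\mid X,\widetilde D)-p\big\|_1\to0 .$$

This posterior already uses the true $p$, $T$ and profiles. So no classifier has accuracy above $\max_ip_i+o(1)$. The same bound holds for the chance that a neighbor of $X$, chosen from $\widetilde D$ under any learned metric, has the same clean label as $X$.

## 3 An Information-Theoretic Estimator

Algorithm 1 follows Zhu et al. (2022) in scoring features by noisy-label MI. It keeps the features above a threshold that depends only on $N$ and $d$. It then replaces the two nearest neighbors of HOC by two similarity-weighted votes.

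> **Algorithm 1: Screened consensus**
>
> **Input:** $\widetilde D$, split into three folds. Folds 2 and 3 have $\lceil N/\log N\rceil$ examples each. Fold 1 has the remaining $N_1$.
>
> 1. **Screen (fold 1).** Let $\hat I$ be the plug-in MI, and keep
> $$R=\{\mu:N_1\hat I(X_\mu;\widetilde Y)\ge h\},\qquad h=\log\min\{d/\sqrt N,\ d^2/N^3\}.$$
> 2. **Form two votes (fold 2).** Split $R$ into $R_1,R_2$ by fair coins. Let $\hat D_\mu(x,j)$ be the empirical value of $\mathbb P(X_\mu=x\mid\widetilde Y=j)-\mathbb P(X_\mu=x\mid\widetilde Y=K)$. For $b=1,2$, set
> $$F_b(X)=\sum_{\mu\in R_b}\hat D_\mu(X_\mu,\cdot)\in\mathbb R^{K-1}.$$
> 3. **Count consensus (fold 3).** Let $\hat G_b\in\mathbb R^K$ be the affine function of $F_b$ whose average over the examples with noisy label $j$ is the unit vector $e_j$, for every $j$. Let $\hat M_j$ be the average of $\hat G_1\hat G_2^\top\mathbf 1\{\widetilde Y=j\}$, and $\hat M=\sum_j\hat M_j$.
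> 4. **Solve.** Draw $w\sim\mathcal N(0,\mathbf I_K)$. Let $V$ be an eigenvector matrix of $\sum_jw_j\hat M^{-1}\hat M_j$, and set $\hat T_{ij}=(V^{-1}\hat M^{-1}\hat M_jV)_{ii}$. Reorder the rows to put their largest entries on the diagonal.
>
> **Output:** $\hat T$, or $\mathbf I$ if a step is undefined over the reals.

The running time is $O(Nd)$. The $j$-th entry of $F_b(X)$ is the average Hamming similarity on $R_b$ between $X$ and the examples labeled $j$, minus the same average for label $K$. Thus $\hat M_j$ is a weighted count of label triples.

## 4 Theoretical Guarantees

We first show that the algorithm succeeds, then prove the converse, and finally treat the range between the two. The proofs are in Appendix A.

### 4.1 Screening Succeeds Above $\rho(\beta)$

The consensus step tolerates a set $R$ that misses almost all active features and consists mostly of inactive ones.

**Lemma 4.1.** *Let $R$ be any set computed from fold 1. Suppose that, with probability tending to one,*
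$$|R|\le\bar m,\qquad\sum_{\mu\in R_b\cap S}D_\mu^\top D_\mu\succeq\frac ms\,\mathbf I\quad(b=1,2),$$
*where $m^2/(\bar m\sqrt s)\to\infty$. Then Steps 2–4 are consistent.*

**Theorem 4.2.** *If $r>\rho(\beta)$, then Algorithm 1 is consistent.*

For $\beta<1/3$, the lemma applies to $R=[d]$ with $m\asymp s$, for every $r>0$. This is why we restrict attention to $\beta>1/3$.

### 4.2 Below the Threshold, Noisy Labels Look Clean

**Theorem 4.3.** *If $r<\min\{\rho(\beta),\beta/\lambda\}$, then $\mathrm{TV}(P,Q)\to0$. Consequently, under either the model or its twin, any estimator has error at least $\frac12\mathsf{Error}(T,\mathbf I)$ with probability at least $\frac12-o(1)$.*

The theorem applies to each individual model. By the triangle inequality, all models that satisfy its hypothesis and share a twin are mutually indistinguishable.

### 4.3 Exhaustive Search Closes the Gap

Theorems 4.2 and 4.3 match when $\rho(\beta)\le\beta/\lambda$. Otherwise, the dependence among the active features can reveal them before their individual scores do.

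**Theorem 4.4.** *There is an estimator that, given $s$ and $\pi$, is consistent in every homogeneous model with $r>\min\{\rho(\beta),\beta/\lambda\}$.*

The critical sample size in homogeneous models is therefore

$$
N^*=(1+o(1))\min\left\{\frac{\rho(\beta)\log d}{I(X_\mu;\widetilde Y)},\ \frac{s\log(d/s)}{\mathrm{TC}}\right\},
$$

where $\mu$ is active and $\mathrm{TC}$ is the total correlation of the noisy label and $\lfloor s\rfloor$ active features.

The estimator of Theorem 4.4 searches over sets of about $s$ features. The next result shows that, within a broad class of statistics, interactions of this order are necessary.

**Theorem 4.5.** *Let $r<\rho(\beta)$, with $\lambda$ arbitrary. Condition on any noisy labels whose frequencies tend to $\tilde p$. There is $\omega_0>0$ such that*
$$|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\sqrt{\mathrm{Var}_Q f},$$
*uniformly over all $f$ that are sums of functions each depending on at most $\omega_0s$ feature columns.*

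This is evidence that $\rho(\beta)$ is the limit for efficient algorithms at every signal strength. It does not prove hardness for all efficient algorithms.

## 5 Evaluating the Threshold

**Weak signal.** Screening is optimal for any $K$ and $T$ once the features are weak enough. Indeed, $\mathrm{TC}(J)-\sum_{\mu\in J}I(X_\mu;\widetilde Y)$ is the KL divergence between the laws of $(X_J,\widetilde Y)$ in the model and its twin. In the product expansion of the corresponding $\chi^2$ divergence, the linear terms vanish. The difference is therefore at most $e^y-1-y$ with $y=O(\max_\mu\|\phi_\mu\|_\infty^2|J|/s)$. Replacing every $\phi_\mu$ by $t\phi_\mu$ gives $\lambda=1+O(t^2)$ as $t\to0$, and $\rho(\beta)<\beta$.

**Moderate noise.** For two balanced classes with flip rate $e$, identity (3) gives $\lambda\le(1-2e)^{-2}$. Screening is then optimal at every signal strength if $(1-2e)^2\ge\rho(\beta)/\beta$. In homogeneous models this bound on $\lambda$ is approached as the signal grows, since the last term of (3) is at most $\log2$. So both terms in the threshold occur.

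**Table 1.** Critical values of $r$. The first row is the classical Gaussian detection boundary in the same calibration.

| $\beta$ | 0.4 | 0.5 | 0.6 | 0.8 |
|---|---|---|---|---|
| Detecting any signal | 0 | 0 | 0.1 | 0.306 |
| **Estimating $T$:** $\rho(\beta)$ | **0.05** | **0.125** | **0.2** | **0.4** |
| Prediction is impossible below (as $\lambda\to1$) | 0.4 | 0.5 | 0.6 | 0.8 |
| Screening is always optimal for $e$ up to | 0.323 | 0.25 | 0.211 | 0.146 |

For example, with $\sqrt d$ weak informative features, estimating $T$ takes about one eighth of the samples needed for any nontrivial prediction.

## 6 Conclusions

We have found the threshold at which rare and weak features determine the label noise transition matrix. When the signal is weak or the noise is moderate, screening by noisy-label MI attains it in linear time. The argument needs neither clusterability nor preservation of the clean MI ranking.

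The results are asymptotic and assume conditionally independent categorical features of equal strength. We prove that the term $\beta/\lambda$ is attained only in homogeneous models. Dependent features and a growing number of classes remain open.

## Appendix A: Proofs

Sections A.1–A.2 analyze Algorithm 1. Sections A.3–A.5 prove the lower bounds, and Section A.6 analyzes exhaustive search.

The letters $c,C$ denote positive constants independent of $d$, and "whp" means with probability tending to one. Since $N\asymp s\log d$, we have $e^{O(s)}=e^{o(N)}$ and $N_1\sim N$, and folds 2 and 3 have size $\asymp s$.

### A.1 Proof of Lemma 4.1

Define
$$\Gamma_b=\sum_{\mu\in R_b\cap S}\hat D_\mu^\top D_\mu,\qquad v_b=\sum_{\mu\in R_b}\|\hat D_\mu\|_F^2,\qquad\gamma=\min_b\frac{\sigma_{\min}(\Gamma_b)}{\sqrt{v_b}} .$$
For a fresh example, column $j$ of $\Gamma_b$ is $\mathbb E[F_b\mid\widetilde Y=j]-\mathbb E[F_b\mid\widetilde Y=K]$. The covariance of $F_b$ given $Y$ has trace at most $v_b$.

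**Step 1: $\sqrt s\,\gamma^2\to\infty$ in probability.** Condition on $S,R_1,R_2$ and on the clean and noisy labels of fold 2. The empirical version $\hat B$ of $B$ converges to $B$. The row differences $B_j-B_K$, $j<K$, form a basis of the zero-sum vectors. Expanding $\hat B_j-\hat B_K$ in this basis gives one matrix $H\to\mathbf I$ such that $\mathbb E\hat D_\mu=D_\mu H$ for all active $\mu$. For inactive $\mu$ the mean is zero.

The $\hat D_\mu$ are conditionally independent, with entries of variance $O(1/s)$, and $\|D_\mu\|_F^2=O(1/s)$. Therefore
$$\Gamma_b=H^\top\sum_{\mu\in R_b\cap S}D_\mu^\top D_\mu+O_P(\sqrt{\bar m}/s),\qquad v_b=O_P(\bar m/s).$$
Since $\sqrt{\bar m}=o(m)$, we get $\gamma^{-2}=O_P(s\bar m/m^2)=o_P(\sqrt s)$.

**Step 2: this implies consistency.** Condition on $S$ and on the functions $F_1,F_2$. Let $G_b$ be the affine function of $F_b$ with $\mathbb E[G_b\mid\widetilde Y=j]=e_j$ for all $j$. Its covariance given $Y$ is $O(\gamma^{-2})$.

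The means $g_i=\mathbb E[G_b\mid Y=i]$ satisfy $\sum_iB_{ji}g_i=e_j$. So $g_i^\top$ is row $i$ of $B^{-1}$, for both values of $b$. As $G_1,G_2,\widetilde Y$ are independent given $Y$,
$$M_j:=\mathbb E\big[G_1G_2^\top\mathbf 1\{\widetilde Y=j\}\big]=B^{-\top}\mathrm{diag}(p_iT_{ij})_iB^{-1}.$$
With $M=\sum_jM_j$, this gives
$$M^{-1}M_j=B\,\mathrm{diag}(T_{1j},\dots,T_{Kj})\,B^{-1}.\tag{4}$$

By the same independence, the entries of $G_1G_2^\top$ have second moments $O(1+\gamma^{-4})=o(s)$. Hence the fold-3 average of $G_1G_2^\top\mathbf 1\{\widetilde Y=j\}$ converges to $M_j$. Likewise, the matrix $\bar G_b$ whose columns are the noisy-class averages of $G_b$ converges to $\mathbf I$. Since $\hat G_b=\bar G_b^{-1}G_b$, we obtain $\hat M_j\to M_j$.

The rows of $T$ are distinct, so $Tw$ has distinct entries almost surely. By (4) and continuity of simple eigenvectors, Step 4 recovers the rows of $T$ in the limit. The condition $T_{ii}>T_{ij}$ puts them in the right order. ∎

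### A.2 Proof of Theorem 4.2

We have $h=(\nu+o(1))\log d$, where $\nu=\min\{(1+\beta)/2,\,3\beta-1\}>0$. Condition on the clean and noisy labels of fold 1, whose joint frequencies we may assume converge to their expectations. We claim that, uniformly in $\mu$,

$$
\mathbb P(\mu\in R\mid\mu\notin S)=d^{-\nu+o(1)},\qquad
\mathbb P(\mu\in R\mid\mu\in S)=d^{-(\sqrt\nu-\sqrt r)_+^2+o(1)}.\tag{5}
$$

By compactness, it suffices to consider a sequence of features whose profiles converge. Let $n_{jx}$ be the contingency table of $(\widetilde Y,X_\mu)$, and put
$$U_{jx}=\frac{n_{jx}-n_{j\cdot}n_{\cdot x}/N_1}{\sqrt{n_{j\cdot}\pi_\mu(x)}} .$$
Except with probability $Ce^{-cN^{1/3}}$, each count is within $N^{2/3}$ of its mean. Taylor expansion then gives $N_1\hat I=(1+o(1))\|U\|^2/2$.

The vector $U$ is a sum of $N_1$ independent vectors of norm $O(N^{-1/2})$. Its covariance tends to the orthogonal projection
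$$\Pi=\big(\mathbf I-\sqrt{\tilde p}\sqrt{\tilde p}^\top\big)\otimes\big(\mathbf I-\sqrt\pi\sqrt\pi^\top\big).$$
For an inactive feature, $\mathbb EU=0$. For an active one, $\mathbb EU_{jx}=\sqrt{N\tilde p_j\pi_\mu(x)/s}\,(\tilde\phi_\mu(j,x)+o(1))$. Moreover,

$$
\mathcal I=\frac{1+o(1)}{2s}\sum_{j,x}\tilde p_j\pi_\mu(x)\tilde\phi_\mu(j,x)^2 .\tag{6}
$$

Thus $u=\lim\mathbb EU/\sqrt{\log d}$ lies in the range of $\Pi$, and $\|u\|^2/2$ equals $0$ or $r$ respectively. For each fixed $t$,
$$\frac1{\log d}\log\mathbb E\,e^{\sqrt{\log d}\,\langle t,U\rangle}\to\langle t,u\rangle+\tfrac12t^\top\Pi t .$$
This limit is finite and smooth. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), $U/\sqrt{\log d}$ satisfies a large deviation principle with speed $\log d$. The rate is $\|v-u\|^2/2$ on the range of $\Pi$ and infinite elsewhere. Minimizing it over $\|v\|^2/2\ge\nu$ proves (5).

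Put $a=1-\beta-(\sqrt\nu-\sqrt r)_+^2$. The inequality

$$
2a>(1-\nu)+\frac{1-\beta}2\tag{7}
$$

is equivalent to $(\sqrt\nu-\sqrt r)_+^2<(1-3\beta+2\nu)/4$. For $\beta\le3/5$, this says $r>(3\beta-1)/4$. For $\beta\ge3/5$, it says
$$r>\Big(\sqrt{\tfrac{1+\beta}2}-\sqrt{\tfrac{1-\beta}2}\Big)^2=1-\sqrt{1-\beta^2}.$$
So (7) holds. Since $1-\nu\ge(1-\beta)/2$, it also gives $a>(1-\beta)/2$.

The events $\{\mu\in R_b\cap S\}$ are independent over $\mu$, with probabilities $d^{a-1+o(1)}$. By the second assumption of Section 2.2, the mean of $\sum_{R_b\cap S}D_\mu^\top D_\mu$ is at least $d^{a-o(1)}\mathbf I/s$. Its entries have standard deviation at most $d^{a/2+o(1)}/s$. Chebyshev's and Markov's inequalities give the bounds in Lemma 4.1 with
$$m=d^{a-o(1)},\qquad\bar m=d^{\max\{a,1-\nu\}+o(1)}.$$
By (7) and $a>(1-\beta)/2$, we have $m^2/(\bar m\sqrt s)\to\infty$. ∎

### A.3 Large Overlaps and the Proof of Theorem 2.3

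Fix the noisy labels $(\tilde y_n)$. In the likelihoods below, $Y=(Y_n)$ is a vector of independent labels with $Y_n\sim B_{\tilde y_n,\cdot}$. Let $\mathbb E_0$ denote expectation when all features are inactive. For the column $z\in[q]^N$ of feature $\mu$, define
$$\ell_{\mu,Y}(z)=\prod_n\Big(1+\frac{\phi_\mu(Y_n,z_n)}{\sqrt s}\Big),\qquad
\ell_\mu(z)=\mathbb E_Y\ell_{\mu,Y}(z)=\prod_n\Big(1+\frac{\tilde\phi_\mu(\tilde y_n,z_n)}{\sqrt s}\Big).$$
Put $L_{J,Y}=\prod_{\mu\in J}\ell_{\mu,Y}$ and $L_J=\mathbb E_YL_{J,Y}$. Given the noisy labels, the densities of $P$ and $Q$ are
$$L_P=\mathbb E_SL_S=\mathbb E_Y\prod_\mu(1-\varepsilon+\varepsilon\ell_{\mu,Y}),\qquad L_Q=\prod_\mu(1-\varepsilon+\varepsilon\ell_\mu).$$
For $\zeta>0$, let $\mathcal G_S$ be the event that $|S|\le\bar s$ and
$$\log L_J\le N(\tau|J|+\zeta)\quad\text{for all }J\subseteq S .$$
Let $S'$ be an independent copy of $S$.

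**Lemma A.1.** *(i) For every $\zeta>0$, the event $\mathcal G_S$ holds whp in the noisy model.*

*(ii) If $r<\beta/\lambda$ and $\omega>0$, then there are $\zeta,c>0$ such that, for large $d$ and all noisy labels,*
$$\mathbb E_{S,S'}\,\mathbf 1\{|S\cap S'|>\omega s\}\,\mathbb E_0[\mathbf 1_{\mathcal G_S}L_SL_{S'}]\le e^{-cN}.$$

*Proof.* (i) We have $|S|\le\bar s$ whp. Given such an $S$ and $J\subseteq S$, and without conditioning on the labels, $\log L_J$ is a sum of $N$ i.i.d. terms $W$ with mean $\mathrm{TC}(J)\le\tau|J|$. They satisfy $\mathbb Ee^{-W}=1$ and $\mathbb Ee^W\le(1+C/s)^{|J|}\le C$. Bernstein's inequality gives
$$\mathbb P\big(|\log L_J-N\,\mathrm{TC}(J)|>\zeta N\big)\le2e^{-cN}.\tag{8}$$
There are at most $2^{\bar s}=e^{o(N)}$ subsets $J$.

(ii) Integrating out the columns outside $S$ replaces $L_{S'}$ by $L_{S\cap S'}$. So the inner expectation is at most $e^{N(\tau k+\zeta)}$, where $k=|S\cap S'|$. Given $|S|\le\bar s$, this overlap has probability at most $2^{\bar s}\varepsilon^k$. The hypothesis gives $N\tau\le(1-c')\log(1/\varepsilon)$ for some $c'>0$. The total is thus at most $2^{\bar s}e^{\zeta N}\sum_{k>\omega s}\varepsilon^{c'k}$. Since $s\log(1/\varepsilon)\asymp N$, a small $\zeta$ gives the claim. ∎

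**Proof of Theorem 2.3.** Let $S^*$ be drawn from the posterior of $S$, which has density $L_{S^*}/L_P$ with respect to the prior. Since $P(L_P<1/N)\le1/N$, Lemma A.1 gives
$$\mathbb P(|S\cap S^*|>\omega s)\le\mathbb P(\mathcal G_S^c)+1/N+Ne^{-cN}\to0$$
for every $\omega>0$. Given $\widetilde D$, the sets $S$ and $S^*$ are i.i.d. So for a fresh example from class $i$,
$$\mathbb E\,\chi^2\Big(\mathrm{Law}(X\mid i,\widetilde D)\,\Big\|\,\bigotimes_\mu\pi_\mu\Big)\le\mathbb E\,e^{C|S\cap S^*|/s}-1 .$$
The right side tends to zero by uniform integrability, because $|S|/s$ has bounded exponential moments of every order. All $K$ predictive laws therefore approach the same law in total variation, which proves the theorem. ∎

### A.4 The Key Estimate

Assume $r<\rho(\beta)$, and fix noisy labels whose frequencies tend to $\tilde p$. Let $Y'$ be an independent copy of $Y$. Define

$$
\kappa_\mu(Y,Y')=\mathbb E_0\Big[\frac{\varepsilon^2}{1-\varepsilon+\varepsilon\ell_\mu}(\ell_{\mu,Y}-\ell_\mu)(\ell_{\mu,Y'}-\ell_\mu)\Big].\tag{9}
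$$

Let $\Delta$ be the largest absolute deviation from its mean among the $K^3$ counts $\#\{n:(\tilde y_n,Y_n,Y'_n)=(j,i,i')\}$. Hoeffding's inequality gives
$$\mathbb P(\Delta>t)\le2K^3e^{-2t^2/N}.\tag{10}$$

**Lemma A.2.** *There are $\omega_0,\delta_1>0$ such that*
$$\text{(i)}\ \sum_{1\le|J|\le\omega_0s}\mathbb E\prod_{\mu\in J}|\kappa_\mu|\to0,\qquad\quad
\text{(ii)}\ \ \mathbb E\Big[\mathbf 1\{\Delta\le\delta_1N\}\prod_{\mu\in[d]}(1+\kappa_\mu)\Big]\le1+o(1).$$

*Proof.* The idea is to replace the weight in (9) by a power of $\ell_\mu$, which factorizes over the examples.

**Step 1: choice of the power.** Write $\rho=\rho(\beta)$. Take $\alpha=1$ if $\beta\le3/5$, and $\alpha=(\beta-\rho)/(2\rho)\in(0,1)$ otherwise. In both cases,
$$\alpha\beta-\alpha(1+\alpha)\rho=(1-\beta)/2 .$$
In the second case this follows from $\rho^2-2\rho+\beta^2=0$. Expanding each factor to second order and using (6),
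$$Z_\mu:=\mathbb E_0\ell_\mu^{1+\alpha}=d^{\alpha(1+\alpha)r+o(1)}$$
uniformly in $\mu$. As $r<\rho$, there is $\delta>0$ such that, for large $d$,
$$\Lambda:=8d\,\varepsilon^{1+\alpha}\max_\mu Z_\mu\le\sqrt s\,d^{-3\delta}.\tag{11}$$

**Step 2: comparison of moments.** Since $1-\varepsilon+\varepsilon\ell\ge(1-\varepsilon)^\alpha(\varepsilon\ell)^{1-\alpha}$, the weight in (9) satisfies
$$W_\mu:=\frac{\varepsilon^2}{1-\varepsilon+\varepsilon\ell_\mu}\le2\varepsilon^{1+\alpha}\ell_\mu^{\alpha-1}.\tag{12}$$
Define $\tilde\kappa_\mu$ as in (9), with this larger weight. For every integer $k\ge1$, independence of $Y$ and $Y'$ gives
$$\mathbb E\kappa_\mu^k=\mathbb E_0\Big[\Big(\mathbb E_Y\prod_{l=1}^k(\ell_{\mu,Y}-\ell_\mu)(z^l)\Big)^2\prod_{l=1}^kW_\mu(z^l)\Big],$$
where $z^1,\dots,z^k$ are independent inactive columns. This expression increases with the weight, so
$$\mathbb E\kappa_\mu^k\le\mathbb E\tilde\kappa_\mu^k.\tag{13}$$

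**Step 3: computing $\tilde\kappa_\mu$.** Let $\mathbb E_*$ refer to the product measure with density $\ell_\mu^{1+\alpha}/Z_\mu$, and put $A_Y=\ell_{\mu,Y}/\ell_\mu$. Then
$$\tilde\kappa_\mu=2\varepsilon^{1+\alpha}Z_\mu\,\mathbb E_*[(A_Y-1)(A_{Y'}-1)].$$
We can write
$$A_Y=\prod_n\Big(1+\frac{u_n(Y_n,z_n)}{\sqrt s}\Big),\qquad
u_n(i,x)=\frac{\phi_\mu(i,x)-\tilde\phi_\mu(\tilde y_n,x)}{1+\tilde\phi_\mu(\tilde y_n,x)/\sqrt s}.$$

The bounded function $u_n$ is centered in two ways. For each $x$, it has mean zero over $Y_n$. For each $i$, it has mean zero under the law $\pi_\mu(x)(1+\tilde\phi_\mu(\tilde y_n,x)/\sqrt s)$. That law is within $O(s^{-1/2})$ of the law of $z_n$ under $\mathbb E_*$, so $\mathbb E_*u_n(i,z_n)=O(s^{-1/2})$.

It follows that each of $\mathbb E_*A_Y$, $\mathbb E_*A_{Y'}$ and $\mathbb E_*A_YA_{Y'}$ has the form
$$\prod_n\Big(1+\frac{\psi(\tilde y_n,Y_n,Y'_n)}s\Big),$$
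with $\psi$ bounded and of mean zero over $(Y_n,Y_n')$. The logarithm of such a product is $O(\Delta/s+N/s^2)$. All three quantities therefore lie in $[e^{-\xi},e^\xi]$, where $\xi=C(\Delta+\sqrt N)/s$. Hence

$$
|\tilde\kappa_\mu|\le\frac\Lambda d\,\xi e^\xi,\qquad|\kappa_\mu|\le\frac\Lambda d\,e^\xi.\tag{14}
$$

The second bound uses (12) and $|(A_Y-1)(A_{Y'}-1)|\le(A_Y+1)(A_{Y'}+1)$.

**Step 4: summation.** By (10) and $N\asymp s\log d$,
$$\|\xi e^\xi\|_{2k}\le\|\xi\|_{4k}\|e^\xi\|_{4k}\le\frac{C\sqrt{kN}}s\,d^{Ck/s}.$$
Apply Hölder's inequality, then (13) with exponent $2k$, then (14). This gives
$$\sum_{|J|=k}\mathbb E\prod_{\mu\in J}|\kappa_\mu|\le\frac{d^k}{k!}\max_\mu\|\tilde\kappa_\mu\|_{2k}^k\le\Big(\frac{C\Lambda\sqrt N}s\,d^{Ck/s}\Big)^k.$$
Choose $\omega_0$ with $C\omega_0\le\delta$. By (11), the right side is at most $d^{-\delta k}$ for $k\le\omega_0s$ and large $d$. This proves (i).

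Choose $\delta_1$ so that $e^\xi\le d^\delta$ when $\Delta\le\delta_1N$. On that event, (11) and (14) bound the sum over all $|J|>\omega_0s$ by $\sum_{k>\omega_0s}s^{k/2}/k!$, which tends to zero. Expanding the product and using (i) proves (ii). ∎

### A.5 Proofs of Theorems 4.3 and 4.5

**Proof of Theorem 4.3.** The noisy labels have the same law under $P$ and $Q$, and whp their frequencies are within $N^{-1/3}$ of $\tilde p$. Fix such labels. The bounds below are uniform in this choice.

Take $\delta_1$ from Lemma A.2, then a sufficiently small $\omega>0$, then $\zeta$ from Lemma A.1. Define the truncated density
$$L'=\mathbb E_{S,Y}[\mathbf 1_{\mathcal G_S}L_{S,Y}]\le L_P .$$
Expand $\mathbb E_0[L'^2/L_Q]$ as an average of nonnegative terms over independent pairs $(S,Y)$ and $(S',Y')$. We split the average into three parts. In the last two we use $L_Q\ge(1-\varepsilon)^d\ge e^{-2s}$.

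*Part 1: $\Delta\le\delta_1N$.* Drop both truncations and average over $S,S'$. Column $\mu$ contributes the factor
$$\mathbb E_0\frac{(1-\varepsilon+\varepsilon\ell_{\mu,Y})(1-\varepsilon+\varepsilon\ell_{\mu,Y'})}{1-\varepsilon+\varepsilon\ell_\mu}=1+\kappa_\mu .$$
By Lemma A.2(ii), this part is at most $1+o(1)$.

*Part 2: $\Delta>\delta_1N$ and $|S\cap S'|\le\omega s$.* Here
$$\mathbb E_0L_{S,Y}L_{S',Y'}\le(1+C/s)^{N|S\cap S'|}\le e^{C\omega N}.$$
By (10), this part is at most $2K^3\exp(2s+C\omega N-2\delta_1^2N)$. It tends to zero if $C\omega\le\delta_1^2$.

*Part 3: $\Delta>\delta_1N$ and $|S\cap S'|>\omega s$.* Drop the condition on $\Delta$ and the truncation $\mathcal G_{S'}$. Then average over $Y$ and $Y'$, on which $\mathcal G_S$ does not depend. By Lemma A.1(ii), this part is at most $e^{2s-cN}\to0$.

Thus $\mathbb E_0[L'^2/L_Q]\le1+o(1)$. Also $\mathbb E_0L'$ is the probability of $\mathcal G_S$ given the noisy labels, which tends to one in probability by Lemma A.1(i). Therefore
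$$\mathbb E_0|L_P-L_Q|\le(1-\mathbb E_0L')+\Big(\mathbb E_0\frac{L'^2}{L_Q}-2\,\mathbb E_0L'+1\Big)^{1/2}\to0$$
in probability. Averaging over the labels gives $\mathrm{TV}(P,Q)\to0$.

Finally, no output is at distance less than $\frac12\mathsf{Error}(T,\mathbf I)$ from both $T$ and $\mathbf I$. This gives the second assertion. ∎

**Proof of Theorem 4.5.** Expanding the product gives $L_P/L_Q=\sum_{J\subseteq[d]}H_J$, where
$$H_J=\mathbb E_Y\prod_{\mu\in J}\frac{\varepsilon(\ell_{\mu,Y}-\ell_\mu)}{1-\varepsilon+\varepsilon\ell_\mu}.$$
Under $Q$ the columns are independent given the labels, and each factor has mean zero. So the $H_J$ are orthogonal, and $H_J$ is orthogonal to any function that omits a column of $J$. Also $\mathbb E_QH_J^2=\mathbb E\prod_{\mu\in J}\kappa_\mu$. By Cauchy–Schwarz,
$$|\mathbb E_Pf-\mathbb E_Qf|^2\le\mathrm{Var}_Q(f)\sum_{1\le|J|\le\omega_0s}\mathbb E\prod_{\mu\in J}\kappa_\mu .$$
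Lemma A.2(i) completes the proof. ∎

### A.6 Proof of Theorem 4.4

First suppose $r>\beta/\lambda$. We replace Step 1 of Algorithm 1 by a search on fold 1. In this proof, all likelihoods refer to that fold. For some $c_1>0$, we have $N_1\tau\ge(1+c_1)\log(1/\varepsilon)$.

**The search.** Fix a dense sequence of pairs $(B^{(l)},\phi^{(l)})$, where $B^{(l)}$ is a positive stochastic matrix and each $\phi^{(l)}(i,\cdot)$ has mean zero under $\pi$. Let $L_J^{(l)}$ be $L_J$ computed with the $l$-th pair, and put
$$\hat L_J=\sum_l2^{-l}L_J^{(l)},$$
summing over those $l$ with $\|\phi^{(l)}\|_\infty<\sqrt s$. Let $R$ maximize $\hat L_J$ over sets of size $k=\lceil s-s^{2/3}\rceil$. Whp $k\le|S|\le\bar s$. Fix a small $\zeta>0$.

**Active sets have high likelihood.** In a homogeneous model, $t_j=\mathrm{TC}(J)$ depends only on $j=|J|$. For active features,
$$t_{j+1}-t_j=I(X_{j+1};X_1,\dots,X_j,\widetilde Y).$$
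These increments are nondecreasing by exchangeability, and they are at most $I(X_1;Y)=O(1/s)$. Hence $\tau=t_{\bar s}/\bar s$ and $t_k\ge\tau k-o(1)$.

Fix $S_0\subseteq S$ of size $k$. Revealing the clean label shows that the per-example KL divergence from the true law on $S_0$ to the $l$-th law is at most
$$\max_j\mathrm{KL}(B_j\|B_j^{(l)})+C\|\phi-\phi^{(l)}\|_\infty^2 .$$
For any $\zeta'>0$, some fixed $l$ makes this at most $\zeta'$. Then $\mathbb E\,\big(\log(L_{S_0}/L^{(l)}_{S_0})\big)_+\le\zeta'N_1+1$. Since $\zeta'$ is arbitrary, Markov's inequality and (8) give
$$\log\hat L_{S_0}\ge N_1(\tau k-\zeta)\quad\text{whp}.\tag{15}$$

**Mostly inactive sets have lower likelihood.** For $J\subseteq S$, we have $\mathbb E[\hat L_J/L_J]\le1$. By Markov's inequality, a union bound and Lemma A.1(i), whp
$$\hat L_J\le e^{N_1(\tau|J|+2\zeta)}\quad\text{for all }J\subseteq S .$$
Condition on $S$, the noisy labels and the active columns. For an arbitrary set $J$, the conditional mean of $\hat L_J$ is $\hat L_{J\cap S}$.

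For $j\le k/2$, at most $2^{\bar s}\binom d{k-j}\le e^{O(s)}\varepsilon^{-(k-j)}$ sets of size $k$ have $|J\cap S|=j$. The sum of $\hat L_J$ over all these sets and all $j\le k/2$ thus has conditional mean at most
$$\exp\Big(N_1\tau k+2\zeta N_1-\frac{c_1k}2\log\frac1\varepsilon+O(s)\Big).$$
For small $\zeta$, this is exponentially smaller than $e^{N_1(\tau k-\zeta)}$. By (15), $|R\cap S|>k/2$ whp.

Both $R_1$ and $R_2$ then contain at least $s/5$ active features whp. Homogeneity gives $D_\mu^\top D_\mu\succeq(c_0/s)\mathbf I$ for each of them. Lemma 4.1 applies with $m\asymp\bar m\asymp s$.

**Combining the two estimators.** Run Step 2 on both the screened set and the searched set. On an extra fold of size $\lceil N/\log N\rceil$, estimate for each set the quantity $\gamma$ of Section A.1, taken to be zero if some $v_b=0$. Keep the set with the larger estimate.

By Cauchy–Schwarz and $|S|\le\bar s$, the vector $F_b/\sqrt{v_b}$ has bounded variance in each noisy class. So both estimates have error $O_P(s^{-1/2})$. If $r>\min\{\rho(\beta),\beta/\lambda\}$, then one of the two sets has $s^{1/4}\gamma\to\infty$ in probability, and hence so does the selected set. Step 2 of Section A.1 gives consistency. ∎
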